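\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dir}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Tight Bounds for Learning\\Simple Nonparametric Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of recovering, from i.i.d.\ samples, the two components of a pdf
$$
f=w_1f_1+w_2f_2,
$$
where $f_i$ is a standard Gaussian convolved with an unknown density on an interval $I_i$, and $I_1\cap I_2=\emptyset$.
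Aragam and Tai proved that $(\frac1\eps)^{\Theta(\log\log\frac1\eps)}$ samples are necessary and sufficient for $L^1$ error $\eps$.
We give short, elementary proofs of both bounds.

The lower bound comes from the binomial theorem applied to a shift operator.
For the upper bound, we estimate each component by an explicit weighted sum of shifted histograms and bound the bias by Hoeffding's inequality.
Neither proof uses orthogonal functions, moment estimates or linear systems.
The upper bound also holds for every positive gap between the intervals, whereas the original requires a gap of more than three times their length.
\end{abstract}

\section{Introduction}

A mixture model describes a population made of several groups whose labels are not observed.
When the groups are not assumed to have a parametric form, it can be much harder to learn the distribution of each group than that of the population.
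Aragam and Tai~\cite{AT} determined how much harder in a basic case, where each of two groups is a compactly supported distribution blurred by Gaussian noise.
The sample complexity is $(\frac1\eps)^{\Theta(\log\log\frac1\eps)}$, just beyond polynomial.

Both halves of their proof are long computations in $L^2$.
The lower bound carries out the Gram--Schmidt process on a grid of Gaussians and evaluates the residual through identities for multiple sums.
The upper bound inverts an ill-conditioned Gram matrix of Hermite functions by estimating its minors.
We show that both can be replaced by simple facts about shifting a Gaussian.
The complete proofs, in Appendices~\ref{sec:lower} and~\ref{sec:upper}, use only the textbook inequalities listed in Appendix~\ref{sec:prelim}.

\subsection{Problem Definition}

Write $g_\mu(x)=\frac{1}{\sqrt{2\pi}}e^{-(x-\mu)^2/2}$.
For an interval $I$ of positive length, let $\mathcal G_I$ be the set of convolutions $\nu*g_0=\int\nu(\mu)g_\mu\dir\mu$, where $\nu$ is a pdf on $I$.
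Following~\cite{AT}, we call these \emph{interval Gaussians}.
Given known disjoint intervals $I_1,I_2$, with $I_1$ on the left, we consider mixtures
\begin{equation}\label{eq:model}
f=w_1f_1+w_2f_2,\qquad f_i=\nu_i*g_0\in\mathcal G_{I_i},\qquad w_i>0,\qquad w_1+w_2=1 .
\end{equation}
Thus $f=\nu*g_0$ for the mixing density $\nu=w_1\nu_1+w_2\nu_2$.

\subsection{Separation Assumptions}

The intervals are fixed as $\eps\to0$, and the lower bound needs no further assumption.
For the upper bound, let $R$ be the gap between the intervals, $D$ the diameter of their union, and $L$ the larger of their lengths.
We call two bounded intervals \emph{$\rho$-separated} if $R\ge\rho D$, where $0<\rho<1$.
For unit intervals whose centers are at distance $r>1$, we have $R/D=(r-1)/(r+1)$.

\subsection{Learning Goal}

An algorithm \emph{$\eps$-learns} the mixture~\eqref{eq:model} from $n$ samples if, given $n$ i.i.d.\ samples from $f$, it outputs pdfs $\widehat f_1,\widehat f_2$ that with probability at least $\frac{99}{100}$ satisfy
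$$
\norm{\widehat f_i-f_i}_1<\eps\qquad\text{for }i=1,2 .
$$
It does not have to estimate the $\nu_i$. All logarithms are natural.

\section{Related Work}

Table~\ref{table:1} sets the steps of the original proof beside their replacements.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.25\linewidth}p{0.36\linewidth}p{0.28\linewidth}}
\toprule
Step & Aragam and Tai~\cite{AT} & This paper\\
\midrule
Approximating a distant Gaussian & Gram--Schmidt process, identities for multiple sums & binomial theorem\\[3pt]
Building two mixtures & splitting by sign, estimating the mass defect, passing from $L^2$ to $L^1$ & one convolution\\[3pt]
Isolating a component & Hermite expansions, a linear system & completing a square\\[3pt]
Bounding the error & Cramer's rule, Cauchy--Binet, Vandermonde-type determinants & Hoeffding's inequality, triangle inequality\\
\bottomrule
\end{tabular}
\caption{The two proofs. The first two rows concern the lower bound.}
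\label{table:1}
\end{table}

\paragraph{Mixture Models}
The rate proved here is due to Aragam and Tai~\cite{AT}, and we know of no other proof of their two theorems.
We use none of their lemmas, but we keep two of their ideas.
One is to derive hardness from an approximation of a distant Gaussian with exponentially large coefficients and super-exponentially small error.
The other is to apply a linear map to an estimate of $f$, and then clip and normalize the result.

\paragraph{Deconvolution}
The closest recent work is by Nguyen, Le, Bariletto and Ho~\cite{NLBH}.
They obtain the equivalent rate $\exp(-\Theta(\log n/\log\log n))$, in any fixed dimension, for different targets: the mass of a separated block of a mixing distribution, and the center and spread at an isolated atom.
Their upper bounds use an Orlicz--Wasserstein inverse bound and, for centers and spreads, a polynomial approximation of an indicator combined with Hermite polynomials.
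Their lower bounds use polynomial extrapolation from a remote region.
Polynomial approximation and moment matching are established tools for Gaussian noise; see~\cite{LNS,CL,WY}.

We also approximate an indicator, but by a polynomial in $e^{\mu/m}$ instead of $\mu$.
Multiplying $\nu$ by an exponential shifts and reweights $f$, so we obtain the whole component at once.
This removes the remaining steps of the moment approach: estimating moments, bounding the variances of Hermite polynomials, and rebuilding a density from a truncated series.

\paragraph{Approximation Tools}
Our ingredients are classical.
Formula~\eqref{eq:newton} is Newton's forward difference formula, and we bound its terms by the usual device of splitting the heat kernel into equal factors.
Calcaterra and Boldt~\cite{CB} used finite differences, together with Hermite expansions, to show that Gaussians centered in a short interval span a dense subspace of $L^2$.
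Identity~\eqref{eq:tilt} is exponential tilting, which underlies Tweedie's formula~\cite{Efron}.
The binomial tail in Lemma~\ref{lem:indicator} is the Bernstein polynomial of a step function, also known as the amplifying polynomial~\cite{DGJSV}.

\section{Our Results}

We begin with the lower bound, which is Theorem~1 of~\cite{AT}.

\begin{theorem}\label{thm:lower}
Let $I_1,I_2$ be any disjoint intervals of positive length.
There are a constant $c>0$ and a mixture $f^*=\frac12f_1^*+\frac12f_2^*$ with $f_i^*\in\mathcal G_{I_i}$ for which the following holds.
For every sufficiently small $\eps>0$, there is a mixture $f^\eps=\frac12f_1^\eps+\frac12f_2^\eps$ with $f_i^\eps\in\mathcal G_{I_i}$ such that no algorithm $\eps$-learns both $f^*$ and $f^\eps$ from $n<(\frac1\eps)^{c\log\log\frac1\eps}$ samples.
\end{theorem}

\begin{remark}\label{rem:reading}
This wording makes two conventions of~\cite{AT} explicit.
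First, an algorithm with a hard-wired answer learns any one fixed mixture, so the claim must concern a pair of mixtures, as the original proof does.
Second, the constant is called absolute there, with the intervals held fixed.
For the intervals $[-2,-1]$ and $[0,1]$ used there, we may take $c=\frac1{13}$.
No single $c$ serves all pairs of intervals: Appendix~\ref{sec:dependence} shows that for unit intervals at a large distance $r$ the best constant has order $1/\log r$, which our proof attains.
\end{remark}

The matching upper bound is as follows.

\begin{theorem}\label{thm:upper}
Let $I_1,I_2$ be $\rho$-separated, and let $0<\eps<\eps_0$, where $\eps_0>0$ depends only on $\rho$ and $L$.
There is an algorithm that $\eps$-learns every mixture~\eqref{eq:model} with $w_1,w_2\ge\eps^2$ from any number $n>(\frac1\eps)^{C\log\log\frac1\eps}$ of samples, where $C=1000/\rho^2$.
\end{theorem}

\begin{remark}
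Theorem~3 of~\cite{AT} is the case of unit intervals with $r>4$ and $w_i=\Omega(\eps)$.
It follows by taking $\rho=\frac35$ and $L=1$, with $C$ and $\eps_0$ independent of $r$.
Theorem~\ref{thm:upper} also covers the range $1<r\le4$, which was left open there.
As in~\cite{AT}, the algorithm is allowed to compute a normalizing integral exactly.
\end{remark}

\section{Proof Overview}

Each proof starts from one identity and has one parameter $m\asymp\log\frac1\eps$.
In both, an accuracy of $2^{-\Theta(m)}$ corresponds to a sample size of $m^{\Theta(m)}$.

\subsection{Lower Bound}

Let $T$ be the shift $(Tu)(x)=u(x-h)$ and let $\Delta=T-\mathrm{Id}$.
If $d=Nh$, the binomial theorem gives
\begin{equation}\label{eq:newton}
g_d=T^Ng_0=\sum_{j=0}^N\binom Nj\Delta^jg_0 .
\end{equation}
The terms with $j\le m$ involve only Gaussians centered in $[0,mh]$.
When $N$ is a large constant multiple of $m$, this interval is short and the coefficients are at most $2^{O(m)}$.
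The other terms add up to $m^{-\Omega(m)}$.
Hence a perturbation of size $2^{-O(m)}$ in the right component can be cancelled, up to $m^{-\Omega(m)}$, by a perturbation in the left one.

\subsection{Upper Bound}

Completing the square gives
\begin{equation}\label{eq:tilt}
e^{tx+t^2/2}\,g_\mu(x+t)=e^{t\mu}\,g_\mu(x).
\end{equation}
The operation on the left does not depend on $\mu$.
Applied to $f$, it multiplies the unknown mixing density by $e^{t\mu}$.
By taking linear combinations, we can multiply $\nu$ by any sum $Q(\mu)=\sum_{j=0}^mc_je^{j\mu/m}$.
If $Q\approx0$ on $I_1$ and $Q\approx1$ on $I_2$, the result is close to $w_2f_2$.
A binomial tail probability provides such a $Q$, with error $2^{-\Omega(m)}$ and coefficients $m^{O(m)}$.
It is therefore enough to know $f$ to accuracy $m^{-O(m)}$, which a histogram achieves with $m^{O(m)}$ samples.

\section{Conclusion}

The sample complexity of learning two interval Gaussians follows from the shift identities~\eqref{eq:newton} and~\eqref{eq:tilt}.
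The first shows that differences of $2^{-O(m)}$ between components can be hidden at scale $m^{-\Omega(m)}$ in the mixture.
The second shows that knowing the mixture at such a scale is enough to separate the components, for any positive gap between the intervals.

\appendix

\section{Preliminaries}\label{sec:prelim}

\paragraph{Elementary Inequalities}
We use $\norm{u*v}_1\le\norm u_1\norm v_1$, and $\sum_{j=0}^k\binom Nj\le(eN/k)^k$ for $1\le k\le N$.

\paragraph{Two-Point Testing}
Total variation distance is subadditive over products.
So if a possibly randomized algorithm is run on $n$ i.i.d.\ samples from a pdf $u$ or from a pdf $v$, the two probabilities of any event about its output differ by at most $\frac n2\norm{u-v}_1$.
This is the basis of Le Cam's two-point method.

\paragraph{Tail Bounds}
Let $\tau\ge0$. A standard Gaussian $Z$ satisfies $\Pr[|Z|>\tau]\le2e^{-\tau^2/2}$.
For $B\sim\mathrm{Bin}(m,p)$, Hoeffding's inequality~\cite{Hoeffding} bounds each of $\Pr[B\ge(p+\tau)m]$ and $\Pr[B\le(p-\tau)m]$ by $e^{-2\tau^2m}$.

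\section{Proof for the Lower Bound}\label{sec:lower}

Shrinking an interval only shrinks $\mathcal G_I$.
After a translation, we may therefore assume that $I_1=[0,2s]$ and $I_2=[d,d+2s]$ with $d>2s>0$.
Put $K=\lceil d/s\rceil$.

\subsection{Approximating a Distant Gaussian}

\begin{lemma}\label{lem:far}
For every integer $m\ge\max\{8,(ed)^6\}$, there are centers $\mu_0,\dots,\mu_m\in[0,s]$ and reals $\alpha_0,\dots,\alpha_m$ such that
$$
\sum_{k=0}^m|\alpha_k|\le(6K)^m
\qquad\text{and}\qquad
\Big\|g_d-\sum_{k=0}^m\alpha_kg_{\mu_k}\Big\|_1\le m^{-m/3}.
$$
\end{lemma}

\begin{proof}
Take $N=Km$ and $h=d/N$ in~\eqref{eq:newton}, and keep the terms with $j\le m$.
Expanding each $\Delta^j=(T-\mathrm{Id})^j$ writes their sum as $\sum_{k=0}^m\alpha_kg_{\mu_k}$, with $\mu_k=kh\le d/K\le s$ and
$$
\sum_{k=0}^m|\alpha_k|\le\sum_{j=0}^m\binom Nj2^j\le(2eK)^m\le(6K)^m .
$$
To bound a discarded term, let $\gamma$ be the centered Gaussian pdf of variance $1/j$.
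Then $g_0$ is the convolution of $j$ copies of $\gamma$, so $\Delta^jg_0$ is the convolution of $j$ copies of $\Delta\gamma$.
Since $\norm{\Delta\gamma}_1\le h\norm{\gamma'}_1=2h\gamma(0)\le h\sqrt j$, we get, for $m<j\le N$,
$$
\binom Nj\norm{\Delta^jg_0}_1\le\Big(\frac{eN}{j}\Big)^j\big(h\sqrt j\big)^j=\Big(\frac{ed}{\sqrt j}\Big)^j\le m^{-j/3}.
$$
As $m^{-1/3}\le\frac12$, these bounds add up to at most $m^{-m/3}$.
\end{proof}

\subsection{Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu_i^*=\frac1{2s}\one_{I_i}$ be the uniform pdf on $I_i$, and let $f_i^*=\nu_i^* * g_0$.
We perturb $\nu_i^*$ by translates of
$$
\phi=\tfrac1{2s}\big(\one_{[0,s/2)}-\one_{[s/2,s)}\big).
$$
The constant $\kappa=\norm{\phi*g_0}_1$ is positive, because $\int x\,(\phi*g_0)(x)\dir x=\int x\,\phi(x)\dir x\ne0$.
Let $m$ be the largest integer with $M:=(6K)^m\le\kappa/(2\eps)$.
For small $\eps$, Lemma~\ref{lem:far} applies, and we set
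$$
\sigma_1=-\frac1M\sum_{k=0}^m\alpha_k\,\phi(\cdot-\mu_k),
\qquad
\sigma_2=\frac1M\,\phi(\cdot-d).
$$
Each $\sigma_i$ vanishes outside $I_i$, integrates to zero, and satisfies $|\sigma_i|\le\frac1{2s}$.
So $\nu_i^*+\sigma_i$ is a pdf on $I_i$, and $f_i^\eps:=(\nu_i^*+\sigma_i)*g_0$ lies in $\mathcal G_{I_i}$.
By construction,
$$
\norm{f_2^\eps-f_2^*}_1=\frac\kappa M\ge2\eps,
\qquad
\norm{f^\eps-f^*}_1=\frac1{2M}\Big\|\phi*\Big(g_d-\sum_{k=0}^m\alpha_kg_{\mu_k}\Big)\Big\|_1\le m^{-m/3}.
$$

Suppose that an algorithm $\eps$-learns both mixtures from $n$ samples.
The event $\norm{\widehat f_2-f_2^*}_1<\eps$ then has probability at least $0.99$ under $f^*$ and at most $0.01$ under $f^\eps$.
Hence $0.98\le\frac n2m^{-m/3}$, and so $n\ge m^{m/3}$.
Since $m\sim\log\frac1\eps/\log(6K)$ as $\eps\to0$, the theorem holds with $c=1/(4\log(6K))$.
\end{proof}

The argument uses only $\widehat f_2$. By reflection, learning $f_1$ alone is equally hard.

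\section{Proof for the Upper Bound}\label{sec:upper}

We describe how to estimate $f_2$; reflecting the samples and the intervals handles $f_1$.
After translating and taking closures, we have $I_1=[-D,a]$ and $I_2=[b,0]$, where $b-a=R$ and $|b|\le L$.
Throughout, $m$ is an integer with $m\ge\max\{8,2L,1/L\}$, and $t_j=j/m$.

\subsection{Approximating the Indicator}

\begin{lemma}\label{lem:indicator}
There is a function $Q(\mu)=\sum_{j=0}^mc_je^{t_j\mu}$ such that
$$
\sum_{j=0}^m|c_j|\le m^{3m}
\qquad\text{and}\qquad
\eta:=\sup_{I_1\cup I_2}|Q-\one_{I_2}|\le e^{-\rho^2m/8}.
$$
\end{lemma}

\begin{proof}
The function
$$
p(\mu)=\frac{e^{\mu/m}-e^{-D/m}}{1-e^{-D/m}}
$$
increases from $0$ to $1$ on $[-D,0]$.
Since $x\mapsto1-e^{-x/m}$ is concave and vanishes at $0$,
$$
p(b)-p(a)=e^{b/m}\,\frac{1-e^{-R/m}}{1-e^{-D/m}}\ge e^{-1/2}\,\frac RD\ge\frac\rho2 .
$$
Let $\theta=\frac12(p(a)+p(b))$ and define
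\begin{equation}\label{eq:Q}
Q(\mu)=\Pr\big[\mathrm{Bin}(m,p(\mu))>\theta m\big]=\sum_{\theta m<k\le m}\binom mk\,p(\mu)^k\big(1-p(\mu)\big)^{m-k}.
\end{equation}
We have $p\le\theta-\frac\rho4$ on $I_1$ and $p\ge\theta+\frac\rho4$ on $I_2$, so Hoeffding's inequality gives the bound on $\eta$.

Both $p$ and $1-p$ are polynomials of degree one in $e^{\mu/m}$.
Their denominator is at least $1-e^{-L/m}\ge\frac L{2m}\ge\frac1{2m^2}$, so each has coefficients of total absolute value at most $4m^2$.
Expanding~\eqref{eq:Q} gives the stated form of $Q$, with $\sum_j|c_j|\le2^m(4m^2)^m\le m^{3m}$.
\end{proof}

\subsection{Bounding the Error}

Given samples $X_1,\dots,X_n$, put $h=n^{-1/3}$ and form the sliding histogram
$$
\widehat f(x)=\frac{\#\{k: x\le X_k\le x+h\}}{nh}.
$$
Our estimate of $w_2f_2$ is
\begin{equation}\label{eq:estimator}
\widetilde f_2=\one_{[-m,m]}\cdot A\widehat f,
\qquad\text{where}\qquad
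(Au)(x)=\sum_{j=0}^mc_j\,e^{t_jx+t_j^2/2}\,u(x+t_j).
\end{equation}

\begin{lemma}\label{lem:error}
If $n\ge m^{15m}$, then $\E\norm{\widetilde f_2-w_2f_2}_1\le\eta+m^{-m}+2e^{-m^2/8}$.
\end{lemma}

\begin{proof}
By the triangle inequality,
$$
\norm{\widetilde f_2-w_2f_2}_1\le\norm{Af-w_2f_2}_1+\int_{-m}^m|A(\widehat f-f)|+\int_{|x|>m}f_2 .
$$
For the first term, \eqref{eq:tilt} says that $Ag_\mu=Q(\mu)g_\mu$. Therefore
$$
Af-w_2f_2=\int\big(Q(\mu)-\one_{I_2}(\mu)\big)\,\nu(\mu)\,g_\mu\dir\mu ,
$$
which has $L^1$ norm at most $\eta$.

For the second term, note that $f\le1$ and $|f'|\le1$, because the same is true of every $g_\mu$.
So at every $x$, the estimate $\widehat f(x)$ has bias at most $h$ and variance at most $1/(nh)$, which gives $\E|\widehat f(x)-f(x)|\le2n^{-1/3}$.
On $[-m,m]$ the exponential factors in $A$ are at most $e^{m+1}$.
The expectation of the second term is thus at most
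$$
2m\cdot m^{3m}\cdot e^{m+1}\cdot2n^{-1/3}\le m^{4m}n^{-1/3}\le m^{-m},
$$
where we used $4me^{m+1}\le m^m$ for $m\ge8$.

Finally, $I_2\subset[-m/2,0]$, so the third term is at most $\Pr[|Z|>m/2]\le2e^{-m^2/8}$.
\end{proof}

\subsection{Full Algorithm}

\begin{algorithm}[H]
\caption{Estimating the right component}\label{alg:main}
{\bf Input:} Samples $X_1,\dots,X_n$ from $f$, the intervals, $\rho$ and $\eps$
\begin{algorithmic}[1]
\STATE Set $m=\lceil32\rho^{-2}\log\frac1\eps\rceil$ and expand~\eqref{eq:Q} to get $c_0,\dots,c_m$
\STATE Form $\widetilde f_2$ by~\eqref{eq:estimator} and set $q=\max\{\widetilde f_2,0\}$
\end{algorithmic}
{\bf Output:} $\widehat f_2=q/\norm q_1$, or any fixed pdf if $\norm q_1=0$
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~\ref{alg:main}, and write $\ell=\log\frac1\eps$.
If $\eps$ is small in terms of $\rho$ and $L$, then $\max\{8,2L,1/L\}\le m\le33\rho^{-2}\ell\le\ell^2$.
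It follows that $m^{15m}\le\exp(990\rho^{-2}\ell\log\ell)<n$.
Each of $\eta$, $m^{-m}$ and $e^{-m^2/8}$ is at most $e^{-\rho^2m/8}\le\eps^4$, so Lemma~\ref{lem:error} gives
\begin{equation}\label{eq:risk}
\E\norm{\widetilde f_2-w_2f_2}_1\le4\eps^4 .
\end{equation}
Replacing $\widetilde f_2$ by $q$ cannot increase the error, since $w_2f_2\ge0$.
By Markov's inequality, with probability at least $1-8\eps$,
$$
\delta:=\norm{q-w_2f_2}_1<\eps^3/2\le w_2\eps/2 .
$$
In that case $\big|\norm q_1-w_2\big|\le\delta<w_2$, so $\norm q_1>0$ and
$$
w_2\norm{\widehat f_2-f_2}_1\le\norm{w_2\widehat f_2-q}_1+\delta=\big|w_2-\norm q_1\big|+\delta\le2\delta<w_2\eps .
$$
The reflected run estimates $f_1$ from the same samples.
Both runs succeed with probability at least $1-16\eps\ge\frac{99}{100}$.
\end{proof}

\section{Dependence on the Intervals}\label{sec:dependence}

This appendix justifies the last sentence of Remark~\ref{rem:reading}; neither theorem depends on it.
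Take closed unit intervals whose centers are at distance $r\ge63$, so that $D=r+1\ge64$.
Appendix~\ref{sec:lower}, with $s=\frac12$ and $d=r$, gives $c=1/(4\log(6\lceil2r\rceil))$.

In the other direction, use $\theta=\frac12$ in~\eqref{eq:Q}.
The coefficient bound and Lemma~\ref{lem:error} are unaffected.
For $m\ge D$, the slope of $p$ on $[-D,0]$ is at most $\frac{1/m}{1-e^{-D/m}}\le\frac2D$.
Hence $p\le\frac2D$ on $I_1$ and $1-p\le\frac2D$ on $I_2$, and
$$
\eta\le2^m(2/D)^{m/2}\le D^{-m/4}.
$$
With $m=\lceil16\log\frac1\eps/\log D\rceil$ and $\eps$ small in terms of $r$, Lemma~\ref{lem:error} again yields~\eqref{eq:risk}.
The rest of the proof of Theorem~\ref{thm:upper} then shows that
$$
m^{15m}=\Big(\frac1\eps\Big)^{\frac{240+o(1)}{\log D}\log\log\frac1\eps}
$$
samples suffice.
So the best constant in Theorem~\ref{thm:lower} is $\Theta(1/\log r)$.

\end{document}
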